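\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumptionA}{Assumptions A}
\newtheorem*{assumptionB}{Assumptions B}
\newtheorem*{assumptionC}{Assumptions C}
\newtheorem*{assumptionD}{Assumptions D}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\bX}{\bm{X}}
\newcommand{\tX}{\tilde{\bm{X}}}
\newcommand{\grad}{\nabla_\theta}
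\newcommand{\thehat}{\hat\theta_{n,H}}
\newcommand{\thecv}{\hat\theta^{\mathrm{(cv)}}_{n,H,k}}
\newcommand{\Qcv}{Q^{\mathrm{(cv)}}_{n,H,k}}
\newcommand{\std}{\stackrel{d}{\rightarrow}}

\title{A Short Proof of Asymptotic Normality for Indirect Inference Using the Empirical Characteristic Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis, do R\^ego Sousa and Kl\"uppelberg fit a stationary time series model by matching, in a weighted $L^2$-norm, the empirical characteristic functions of observed and of simulated blocks. Their main theorem states that the estimator is asymptotically normal, with the same covariance matrix as if the true characteristic function were available. We give a short proof. The strong law of large numbers, applied to difference quotients of the simulated characteristic function, reduces the problem path by path to linear least squares, whose solution is a difference of two averages of bounded random vectors. The criterion is never differentiated, and no weak convergence in a function space is used. The argument works under weaker assumptions than the original one, and also when the number of simulations is proportional to the sample size. Short proofs of the two accompanying consistency theorems are included.
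\end{abstract}

\section{Introduction}

Consider a strictly stationary time series $(X_j)_{j\in\Z}$ from a model indexed by $\theta\in\Theta\subset\R^q$, with true parameter $\theta_0$. When the likelihood is intractable, $\theta_0$ can be estimated by fitting the characteristic function (chf) of $p$ consecutive observations to its empirical version. \citet{Feu} compares the two functions at finitely many points, and \citet{KY} integrate their squared difference against a weight function. Both methods need a formula for the chf.

\citet{DSK} remove this requirement by averaging over $H$ iid simulated blocks, in the spirit of \citet{McF}. Their main result, Theorem~3.3 of that paper, shows that simulation costs nothing asymptotically if $H$ grows faster than the sample size $n$. The proof expands the gradient of the criterion and rests on five lemmas. It invokes a functional central limit theorem (CLT) for the empirical chf on compact sets, due to \citet{DMMW}, and removes the truncation by two tail estimates. It then proves convergence of the Hessian by a uniform integrability argument, and identifies the covariance of an integrated Gaussian field.

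The criterion is a squared maximum mean discrepancy, and related theorems are known under that name. \citet[Theorem~2]{BBDG} treat a $U$-statistic version for iid data, using three derivatives of the simulator, the first order condition and H\'ajek projections. \citet{AFP} allow for dependent data, misspecification and several simulation schemes, but work with $\beta$-mixing rather than $\alpha$-mixing.

Closest to our approach is the general theory of minimum distance estimation of \citet{Pol}, \citet{Mil} and \citet{PP}, in which the estimator is compared with the solution of a linearized problem. Linearizing the fitted function, rather than the gradient of the criterion, is also standard for the generalized method of moments \citep{Han,CF}. The general minimum distance theorems take two properties as hypotheses. The first is a local approximation of the random function being fitted, in the form of norm differentiability or stochastic equicontinuity. The second is a limit law for the residual at $\theta_0$, which here would be a CLT for dependent variables in an infinite-dimensional space.

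The purpose of this paper is to show that the first property follows from the ordinary uniform strong law of large numbers (SLLN), and that the second is not needed. We write the increment of each simulated exponential as a slope times $\theta-\theta_0$, as in Carath\'eodory's definition of the derivative \citep[see][]{AD}. These slopes are iid continuous functions of $\theta$. Hence the lemma which gives consistency, applied a second time, also linearizes the simulated chf. The least squares comparison from the proof of Theorem~3.3 in \citet{PP} can then be made for each fixed outcome, and takes a few lines. After that, only $q$ linear functionals of the residual need a CLT, and they are averages of bounded variables. For the norm of the residual a second moment bound is enough, of the kind used in \citet[Lemma~7.1]{CA}. None of these tools is new; our contribution is the short route through them.

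The paper proceeds as follows. Section~\ref{s2} recalls the estimators. In Section~\ref{s3} we state the theorems, numbered as in \citet{DSK}, and check that they contain the original statements. All proofs are in the Appendix.

\section{Parameter estimation from simulated characteristic functions}\label{s2}

We write $|\cdot|$ for the Euclidean norm on $\R^d$ or $\C^d$, and $\la\cdot,\cdot\ra$ for the inner product on $\R^p$. Gradients are row vectors. Given a weight function $w\ge0$ on $\R^p$, put
\[
\|g\|^2=\int_{\R^p}|g(t)|^2w(t)\dt
\]
for scalar or vector valued $g$. The space $L^2(w)$ of complex functions with finite norm is regarded as a \emph{real} Hilbert space, with inner product $\int\Re(\overline{g_1}g_2)\,w\dt$. A row vector $B$ of $q$ elements of $L^2(w)$ defines a linear map $v\mapsto Bv$ from $\R^q$ to $L^2(w)$. It satisfies $\|Bv\|\le\|B\|\,|v|$, and its adjoint is
\[
B^*g=\int_{\R^p}\big\{\Re(B(t))^T\,\Re(g(t))+\Im(B(t))^T\,\Im(g(t))\big\}w(t)\dt .
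\]

\subsection{The simulation based estimator}

The data form the blocks $\bX_j=(X_j,\dots,X_{j+p-1})$, $j=1,\dots,n$. Independently of the data, iid random functions $\tX_j:\Theta\to\R^p$, $j\in\N$, are simulated, where $\tX_j(\theta)$ has the law of a block under $\theta$. In particular, $\tX_1(\theta_0)$ has the law of $\bX_1$. With $f_j(t,\theta)=e^{i\la t,\tX_j(\theta)\ra}$, the empirical, simulated and true chfs are
\[
\vp_n(t)=\frac1n\sum_{j=1}^ne^{i\la t,\bX_j\ra},\qquad
\vp_H(t,\theta)=\frac1H\sum_{j=1}^Hf_j(t,\theta),\qquad
\vp(t,\theta)=\E f_1(t,\theta).
\]
The \emph{simulation based estimator} $\thehat$ is any measurable minimizer over $\Theta$ of
\[
Q_{n,H}(\theta)=\|\vp_n-\vp_H(\cdot,\theta)\|^2 .
\]
Throughout, $H=H(n)\to\infty$ as $n\to\infty$. The residual at the true parameter is denoted by
\[
z_n=\vp_n-\vp_H(\cdot,\theta_0).
\]

\subsection{The control variates based estimator}

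This subsection is needed for Theorem~\ref{th:cv} only. Let $h_j=h_j(t,\theta)\in\R^2$ have the components $\la t,\tX_j(\theta)\ra^\nu-\E\la t,\tX_1(\theta)\ra^\nu$, $\nu=1,2$. Let $\bar h$ be the mean of $h_1,\dots,h_H$ and $\hat\Sigma=H^{-1}\sum_{j=1}^H(h_j-\bar h)(h_j-\bar h)^T$. The control variates correction is
\[
\kappa_H(t,\theta)=\frac1H\sum_{j=1}^H\bar h^T\hat\Sigma^{-1}(h_j-\bar h)\,f_j(t,\theta).
\]
As in Section~2.3 of \citet{DSK}, this construction is considered only in the non-degenerate case, where $\Sigma(t,\theta)=\E[h_1h_1^T]$ is invertible for all $t\ne0$ and $\theta\in\Theta$. Let $\hat\Gamma_p$ be the $p\times p$ matrix of sample autocovariances of the data, and fix $k>0$. The \emph{control variates based estimator} $\thecv$ minimizes over $\Theta$
\[
\Qcv(\theta)=\int_{\R^p}\Big|\vp_n(t)-\vp_H(t,\theta)+\kappa_H(t,\theta)1_{\{t^T\hat\Gamma_pt<k\}}\Big|^2\frac{w(t)}{t^T\hat\Gamma_pt}\dt .
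\]

\section{Asymptotic behavior of the estimators}\label{s3}

Identifiability is a standing assumption, in the form in which it enters the consistency proof of \citet{DSK}:
\begin{equation}\label{eq:id}
\|\vp(\cdot,\theta)-\vp(\cdot,\theta_0)\|>0\quad\text{for all }\theta\in\Theta\setminus\{\theta_0\}.
\end{equation}
For a positive weight function this says that the law of a block determines $\theta_0$. The other conditions fall into four groups.

\begin{assumptionA}[Parameter space and observations]\mbox{}
\begin{enumerate}[label=$(a.\arabic*)$,nosep]
\item\label{a1} $\Theta$ is compact and $\theta_0$ is an interior point.
\item\label{a2} The stationary sequence $(X_j)_{j\in\Z}$ is ergodic.
\item\label{a3} Its $\alpha$-mixing coefficients satisfy $\sum_{j\ge1}\alpha_j<\infty$.
\end{enumerate}
\end{assumptionA}

\begin{assumptionB}[Smoothness of the simulated blocks]\mbox{}
\begin{enumerate}[label=$(b.\arabic*)$,nosep]
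\item\label{b1} Almost surely, $\tX_1(\cdot)$ is continuous on $\Theta$.
\item\label{b2} Almost surely, $\tX_1(\cdot)$ is differentiable at the point $\theta_0$.
\end{enumerate}
\end{assumptionB}

\begin{assumptionC}[Moments]\mbox{}
\begin{enumerate}[label=$(c.\arabic*)$,nosep]
\item\label{c1} $\E L_1<\infty$ for some $\rho>0$, where $L_j=\sup_{0<|\theta-\theta_0|\le\rho}|\tX_j(\theta)-\tX_j(\theta_0)|/|\theta-\theta_0|$.
\item\label{c2} $\E\sup_{\theta\in\Theta}|\tX_1(\theta)|^4<\infty$.
\end{enumerate}
\end{assumptionC}

\begin{assumptionD}[Weight function]\mbox{}
\begin{enumerate}[label=$(d.\arabic*)$,nosep]
\item\label{d1} $w$ is integrable.
\item\label{d2} $|t|^2w(t)$ is integrable.
\item\label{d3} $|t|^{-2}w(t)$ is integrable.
\end{enumerate}
\end{assumptionD}

Conditions like \ref{b2} and \ref{c1} are familiar from M-estimation; compare \citet[Theorem~5.23]{vdV}. We begin with strong consistency.

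\begin{theorem}[Consistency of $\thehat$]\label{th:cons}
Under \ref{a1}, \ref{a2}, \ref{b1} and \ref{d1}, we have $\thehat\to\theta_0$ almost surely.
\end{theorem}

\begin{theorem}[Consistency of $\thecv$]\label{th:cv}
If \ref{c2} and \ref{d3} hold in addition to the conditions of Theorem~\ref{th:cons}, then $\thecv\to\theta_0$ almost surely.
\end{theorem}

The main theorem is the following.

\begin{theorem}[Asymptotic normality of $\thehat$]\label{th:an}
Let \ref{b2}, \ref{c1} and \ref{d2} hold in addition to the conditions of Theorem~\ref{th:cons}. Then $D(t)=\grad\vp(t,\theta_0)$ exists for every $t$, and $\|D\|<\infty$. Define
\[
Q=D^*D\qquad\text{and}\qquad K(x)=D^*\big(e^{i\la\cdot,x\ra}-\vp(\cdot,\theta_0)\big),\quad x\in\R^p,
\]
and suppose that the $q\times q$ matrix $Q$ is non-singular. Then, almost surely,
\begin{equation}\label{eq:lin}
\thehat-\theta_0=Q^{-1}D^*z_n+o(\|z_n\|),\quad n\to\infty .
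\end{equation}
If moreover \ref{a3} holds and $n/H\to\lambda\in[0,\infty)$, then
\begin{equation}\label{eq:clt}
\sqrt n\,(\thehat-\theta_0)\std N\big(0,\,Q^{-1}(W+\lambda V)Q^{-1}\big),\quad n\to\infty,
\end{equation}
where $V=\var[K(\bX_1)]$ and $W=\sum_{j\in\Z}\cov[K(\bX_1),K(\bX_j)]$. In particular, the limit is $N(0,Q^{-1}WQ^{-1})$ whenever $H/n\to\infty$.
\end{theorem}

\begin{remark}[The original statement]
Theorem~3.3 of \citet{DSK} is contained in the case $\lambda=0$. Its hypotheses include \ref{a1}, \ref{a2}, \ref{b1} and \ref{d1}, and they imply our other conditions as follows.
\begin{enumerate}[label=(\roman*),nosep]
\item They require $\sum_j\alpha_j^{1/r}<\infty$ for some $r>1$. Since $\alpha_j\le1$, this gives \ref{a3}.
\item They require $\int|t|^{2(1+\varepsilon)}w(t)\dt<\infty$ for some $\varepsilon>0$. With \ref{d1}, this gives \ref{d2}.
\item They require the blocks to be twice continuously differentiable near $\theta_0$, which gives \ref{b2}.
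\item They require $\E\sup_\theta|\grad X_1(\theta)|^{2(1+\varepsilon)}<\infty$, each coordinate of $\tX_1(\cdot)$ being a copy of the random function $X_1(\cdot)$. The mean value inequality on a ball around $\theta_0$ yields $\E L_1\le p\,\E\sup_\theta|\grad X_1(\theta)|<\infty$, which is \ref{c1}.
\end{enumerate}
Their moment conditions on the observations and on the second derivatives are not needed.

By the formula for the adjoint, $Q$ and $K(\bX_j)$ are their $Q$ and $K_j=K_j(\theta_0)$. They write $W$ as $\var[K_1]+2\sum_{j\ge2}\cov[K_1,K_j]$, which has the same quadratic form as our $W$. For $q>1$ that expression need not be symmetric and has to be read as its symmetric part, which is our $W$.
\end{remark}

\begin{remark}[Scope]
The expansion \eqref{eq:lin} requires no mixing and no relation between the growth rates of $H$ and $n$. The term $\lambda V$ in \eqref{eq:clt} is the usual cost of a simulated sample of comparable size, as in \citet{McF} and \citet{BBDG}. As in \citet{DSK}, condition \ref{b1} excludes simulators which jump as $\theta$ varies, such as those for count data.
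\end{remark}

\appendix
\section{Appendix}

Section~\ref{sA1} states the classical results we use and draws one consequence. Section~\ref{sA2} proves the theorems. The proof of Theorem~\ref{th:an} does not depend on Theorem~\ref{th:cv}.

\subsection{Classical tools}\label{sA1}

Apart from the ergodic theorem and the iid CLT, we use two textbook limit theorems.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Uniform SLLN} \citep[Theorem~16(a)]{Fer}. Let $Y_1,Y_2,\dots$ be iid random continuous functions from a compact subset of a Euclidean space to $\C^d$, with $\E\sup|Y_1|<\infty$. Then $\E Y_1$ is continuous, and almost surely $H^{-1}\sum_{j=1}^HY_j\to\E Y_1$ uniformly.
\item\label{F2} \emph{Bounded mixing sequences} \citep[Theorems~17.2.1 and~18.5.4]{IL}. Let $(\xi_j)_{j\in\Z}$ be real, centered and strictly stationary, with $|\xi_j|\le c$ and summable $\alpha$-mixing coefficients $a_j$. Then $|\E\xi_0\xi_j|\le4c^2a_j$ for $j\ge1$, and $n^{-1/2}\sum_{j=1}^n\xi_j\std N(0,\sigma^2)$ with $\sigma^2=\sum_{j\in\Z}\E\xi_0\xi_j$. (For $\sigma^2=0$ the convergence follows from Chebyshev's inequality.)
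\end{enumerate}

\begin{lemma}\label{le}
Let $\Theta$ be compact and let $Y_j(t,\theta)\in\C^d$ be jointly measurable random functions such that, for each $t\in\R^p$, the $Y_j(t,\cdot)$, $j\in\N$, are iid and continuous on $\Theta$. Suppose that $|Y_j(t,\theta)|\le M_jb(t)$, where the $M_j$ are iid with finite mean and $b$ is non-random with $\|b\|<\infty$. Then, outside a single null set,
\[
\bigg\|\frac1{H_n}\sum_{j=1}^{H_n}Y_j(\cdot,\theta_n)-\E Y_1(\cdot,\theta)\bigg\|\to0
\quad\text{whenever $H_n\to\infty$ and $\theta_n\to\theta$ in $\Theta$.}
\]
\end{lemma}

\begin{proof}
By \ref{F1} and Fubini's theorem, the following holds almost surely: for almost every $t$, the averages of the $Y_j(t,\cdot)$ converge uniformly to the continuous function $\E Y_1(t,\cdot)$. By the SLLN, also $M=\sup_HH^{-1}\sum_{j=1}^HM_j<\infty$ almost surely. For such an outcome, the function inside the norm tends to zero almost everywhere and is bounded by $(M+\E M_1)b$. Dominated convergence applies.
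\end{proof}

\subsection{Proofs of the main results}\label{sA2}

\noindent\textbf{Proof of Theorem~\ref{th:cons}:}
By the ergodic theorem, Fubini's theorem and dominated convergence, $\|\vp_n-\vp(\cdot,\theta_0)\|\to0$ almost surely. Lemma~\ref{le} applies to $Y_j=f_j$ with $M_j=b=1$. Fix an outcome outside the two null sets. Then $\|z_n\|\to0$, and by minimality
\begin{equation}\label{eq:fit}
\|\vp_n-\vp_H(\cdot,\thehat)\|\le\|z_n\|\to0 .
\end{equation}
If $\thehat\to\theta$ along a subsequence, the left-hand side tends to $\|\vp(\cdot,\theta_0)-\vp(\cdot,\theta)\|$ along it, so $\theta=\theta_0$ by \eqref{eq:id}. Since $\Theta$ is compact, $\thehat\to\theta_0$.\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:cv}:}
Since $|f_j|=1$, the Cauchy--Schwarz inequality gives
\[
|\kappa_H(t,\theta)|^2\le\frac1H\sum_{j=1}^H\big(\bar h^T\hat\Sigma^{-1}(h_j-\bar h)\big)^2=\bar h^T\hat\Sigma^{-1}\bar h .
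\]
Replacing $t$ by $st$, $s>0$, multiplies every $h_j$ by $\mathrm{diag}(s,s^2)$ and leaves the right-hand side unchanged. On the compact set $\{|t|=1\}\times\Theta$, \ref{F1} and \ref{c2} give almost surely $\bar h\to0$ and $\hat\Sigma\to\Sigma$ uniformly, where $\Sigma$ is continuous and positive definite. Hence $\sup_{t\ne0,\,\theta\in\Theta}|\kappa_H(t,\theta)|\to0$ almost surely.

By the ergodic theorem, $\hat\Gamma_p\to\Gamma_p=\var[\bX_1]$ almost surely. The limit is positive definite, because $t^T\Gamma_pt$ is a diagonal entry of $\Sigma(t,\theta_0)$. So there is a constant $C$ such that eventually $C^{-1}|t|^2\le t^T\hat\Gamma_pt\le C|t|^2$ for all $t$. Let $\|\cdot\|_*$ be the norm for the weight $|t|^{-2}w(t)$, which is integrable by \ref{d3}. The inequality $\Qcv(\thecv)\le\Qcv(\theta_0)$ now gives, almost surely,
\[
\|\vp_n-\vp_H(\cdot,\thecv)\|_*\le C\|z_n\|_*+o(1).
\]
The new weight has the same zeros as $w$, so it satisfies \eqref{eq:id}. The preceding proof therefore applies to $\|\cdot\|_*$, with this bound in place of \eqref{eq:fit}.\qed

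\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:an}:}

\smallskip
\noindent\textbf{Step 1: The SLLN for slopes.}
By \ref{b2}, $f_j(t,\cdot)$ is differentiable at $\theta_0$, with gradient $G_j(t)=if_j(t,\theta_0)\,t^T\grad\tX_j(\theta_0)$, and $|G_j(t)|\le L_j|t|$. Put $S_j(t,\theta_0)=G_j(t)$ and, for $v=\theta-\theta_0\ne0$,
\[
S_j(t,\theta)=G_j(t)+\frac{f_j(t,\theta)-f_j(t,\theta_0)-G_j(t)v}{|v|}\,\frac{v^T}{|v|}.
\]
This row vector is continuous in $\theta$: at $\theta_0$ by the definition of the derivative, and elsewhere by \ref{b1}. By construction,
\begin{equation}\label{eq:slope}
f_j(t,\theta)-f_j(t,\theta_0)=S_j(t,\theta)(\theta-\theta_0),\quad\theta\in\Theta .
\end{equation}
The quotient $|f_j(t,\theta)-f_j(t,\theta_0)|/|v|$ is at most $L_j|t|$ if $|v|\le\rho$, and at most $2/\rho$ otherwise. Thus
\[
|S_j(t,\theta)|\le(3L_j+2/\rho)(1+|t|),
\]
and Lemma~\ref{le} applies to $Y_j=S_j$ by \ref{c1}, \ref{d1} and \ref{d2}.

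Take expectations in \eqref{eq:slope}. Since $\E S_1(t,\cdot)$ is continuous, $\vp(t,\cdot)$ is differentiable at $\theta_0$ with gradient $D(t)=\E S_1(t,\theta_0)$, and $\|D\|<\infty$. Next, average \eqref{eq:slope} over $j\le H$. With $B_H(\theta)=H^{-1}\sum_{j=1}^HS_j(\cdot,\theta)$ we obtain
\[
\vp_n-\vp_H(\cdot,\theta)=z_n-B_H(\theta)(\theta-\theta_0).
\]
By Lemma~\ref{le}, outside a single null set, $\|B_H(\theta_n)-D\|\to0$ whenever $\theta_n\to\theta_0$. Consequently
\begin{equation}\label{eq:key}
Q_{n,H}(\theta_0+v_n)^{1/2}=\|z_n-Dv_n\|+o(|v_n|)\quad\text{for every sequence }v_n\to0 .
\end{equation}
Here $\theta_0+v_n\in\Theta$ for large $n$, because $\theta_0$ is an interior point.

\smallskip
\noindent\textbf{Step 2: Comparison with linear least squares.}
Fix an outcome for which \eqref{eq:key} holds, $\|z_n\|\to0$ and $\thehat\to\theta_0$. By Theorem~\ref{th:cons} and \eqref{eq:fit}, almost every outcome qualifies. As $Q$ is non-singular, $\|Dv\|\ge c|v|$ for some $c>0$ and all $v\in\R^q$. Put
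\[
v_n=\thehat-\theta_0\qquad\text{and}\qquad u_n=Q^{-1}D^*z_n .
\]
Then $Du_n$ is the orthogonal projection of $z_n$ onto the range of $D$. Hence $c|u_n|\le\|z_n\|$ and $\|z_n-Du_n\|\le\|z_n\|$, and \eqref{eq:key} applies to both $v_n$ and $u_n$.

Comparing the minimizer $\thehat$ with $\theta_0$ gives $\|z_n-Dv_n\|\le\|z_n\|+o(|v_n|)$. It follows that $(c-o(1))|v_n|\le2\|z_n\|$, so $|v_n|=O(\|z_n\|)$. Comparing $\thehat$ with $\theta_0+u_n$ then gives
\[
\|z_n-Dv_n\|\le\|z_n-Du_n\|+o(\|z_n\|).
\]
We square this inequality and use Pythagoras' theorem:
\[
c^2|v_n-u_n|^2\le\|D(v_n-u_n)\|^2=\|z_n-Dv_n\|^2-\|z_n-Du_n\|^2=o(\|z_n\|^2).
\]
This proves \eqref{eq:lin}.

\smallskip
\noindent\textbf{Step 3: The limit law.}
The mixing coefficients $a_j$ of the sequence of blocks satisfy $a_j\le\alpha_{j-p+1}$ for $j\ge p$, so they are summable by \ref{a3}. Apply the covariance bound in \ref{F2} to the real and imaginary parts of $e^{i\la t,\bX_j\ra}-\vp(t,\theta_0)$, which are bounded by $2$. For every $t$ this gives
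\[
n\,\E|\vp_n(t)-\vp(t,\theta_0)|^2\le C:=8+64\sum_{j\ge1}a_j .
\]
The simulation error $\vp_H(t,\theta_0)-\vp(t,\theta_0)$ is centered, independent of the data, and has second moment at most $1/H$. Therefore $n\,\E\|z_n\|^2\le(C+n/H)\int w(t)\dt$, and $\sqrt n\|z_n\|$ is bounded in probability. By \eqref{eq:lin} and the definition of $K$,
\[
\sqrt n\,Q(\thehat-\theta_0)=\frac1{\sqrt n}\sum_{j=1}^nK(\bX_j)-\sqrt{\frac nH}\,\frac1{\sqrt H}\sum_{j=1}^HK(\tX_j(\theta_0))+o_P(1).
\]
We have $|K(x)|\le2\int|D(t)|w(t)\dt<\infty$ for all $x$, and $\E K(\bX_1)=0$ by Fubini's theorem. By \ref{F2} and the Cram\'er--Wold device, the first normalized sum converges in distribution to $N(0,W)$. The second is independent of the first and converges to $N(0,V)$ by the iid CLT. This proves \eqref{eq:clt}.\qed

\end{document}
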